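\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bb}{\mathbf b}\newcommand{\be}{\mathbf e}\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
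\newcommand{\range}{\operatorname{range}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Pk}{\mathbb P_k^0}

\title{A Sharp Chebyshev-Type Bound for GMRES from the Field of Values,\\
and the Exact Worst Case on Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords:} GMRES bounds, field of values, ideal GMRES, min-max
problem, preconditioning, deflation

\smallskip
\noindent\textbf{AMS Subject Classification:} 65F10, 15A60, 30E10

\begin{abstract}
GMRES is studied for matrices whose field of values lies in a compact convex set
$\Omega$ that excludes the origin. Let $\gamma<1$ be the asymptotic convergence
factor of $\Omega$. The relative residual after $k$ steps is shown to be at most
$2\gamma^k/(1+\gamma^{2k})$. This is the classical Chebyshev bound for Hermitian
positive definite matrices, now without any assumption of symmetry or normality,
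and no smaller function of $\gamma$ and $k$ is valid. It is below $1$ from the
first step, and it is strictly smaller than the Crouzeix--Palencia bound, even
with $1+\sqrt2$ replaced by $2$. For a rectangle $[1,\mu]+i[-\rho,\rho]$, the
exact worst case is given by a semidefinite program. If $\rho\ge16$, it lies
between $\gamma^k$ and $(2\rho)^{2.3/\rho}\gamma^k$ for all $k$ and $\mu$, so the
leading constant tends to $1$ for tall rectangles. The bounds apply to weighted,
preconditioned and deflated GMRES.
\end{abstract}

\section{Introduction}

Let $\bA\in\mathbb C^{n\times n}$ be invertible, and suppose that
\[
\bA\bx=\bb
\]
is solved by GMRES in exact arithmetic. We allow invertible left and right
preconditioners $\bH_L$ and $\bH_R$, and an inner product given by a Hermitian
positive definite (hpd) weight $\bW$. With $\bH:=\bH_R\bH_L$ and
$\bG:=\bH_L^*\bW\bH_L$, the residuals $\br_k=\bb-\bA\bx_k$ satisfy
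\begin{equation}\label{eq:min}
\|\br_k\|_\bG=\min_{q\in\Pk}\|q(\bA\bH)\br_0\|_\bG ,
\end{equation}
where $\Pk$ consists of the polynomials of degree at most $k$ with $q(0)=1$; see
\cite[Theorem 2.1]{SS}.

Suppose that the field of values (FOV) of $\bA\bH$ in the $\bG$-inner product lies
in a compact convex set $\Omega$ with $0\notin\Omega$. Spillane and Szyld
\cite{SS} derive from the Crouzeix--Palencia theorem \cite{CP} that
\begin{equation}\label{eq:SS}
\frac{\|\br_k\|_\bG}{\|\br_0\|_\bG}\le(1+\sqrt2)\,K_k(\Omega),\qquad
K_k(\Omega):=\min_{q\in\Pk}\max_{z\in\Omega}|q(z)|.
\end{equation}
They extend this to deflated GMRES, and for positive definite $\bA$ they give
explicit rectangles $\Omega$ whose height is controlled by the deflation space.
Crouzeix's conjecture has since been proved by Jin \cite{Jin} and by Lorist and
Schwenninger \cite{LS}, so $1+\sqrt2$ may now be replaced by $2$.

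The closest earlier result takes another route. Let $\phi$ map the exterior of
$\Omega$ conformally onto the exterior of the unit disk, with
$\phi(\infty)=\infty$, and set $\gamma:=1/|\phi(0)|$. Beckermann \cite{B} proved
that the Faber polynomial $F_k$ of $\Omega$ has norm at most $2$ at any matrix
with FOV in $\Omega$. This gives
\begin{equation}\label{eq:Beck}
\frac{\|\br_k\|_\bG}{\|\br_0\|_\bG}\le\min\Big\{1,\frac2{|F_k(0)|}\Big\}
\le\min\Big\{2+\gamma,\frac{2}{1-\gamma^{k+1}}\Big\}\gamma^k ;
\end{equation}
see also \cite{BC,BGT}. Since $K_k(\Omega)\ge\gamma^k$, the rate $\gamma$ cannot
be improved, and the question is what multiplies $\gamma^k$. Both $2K_k(\Omega)$
and the right-hand side of \eqref{eq:Beck} are at least $2\gamma^k$. When $\gamma$
is close to $1$, they exceed the trivial bound $1$ for many iterations.

Our main result, in Section~\ref{sec:gmres}, is that under the same hypotheses
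\begin{equation}\label{eq:intro}
\frac{\|\br_k\|_\bG}{\|\br_0\|_\bG}\le\frac{2\gamma^k}{1+\gamma^{2k}}\,.
\end{equation}
For an interval of the positive axis, the right-hand side is the Chebyshev bound,
which is attained. Thus, for a given $\gamma$, no non-normal problem is harder
for GMRES than the worst hpd one. The proof uses neither spectral sets nor Faber
polynomials. It rests on an integral identity for the components of the residual
in the Arnoldi basis. Section~\ref{sec:defl} carries the bound over to deflated
GMRES.

Section~\ref{sec:rect} goes further for the rectangles
$[1,\mu]+i[-\rho,\rho]$ that arise in \cite{SS}. We express the exact worst case
as a semidefinite program. For $\rho\ge16$ we also show that it is within a
factor $1+O(\log\rho/\rho)$ of $\gamma^k$, uniformly in $k$ and $\mu$. The
closed-form bounds are evaluated on the test problem of \cite{SS} in
Section~\ref{sec:num}.

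In summary, each of Theorems 2.2, 2.3, 3.1, 3.2 and 3.3 of \cite{SS} is improved
whenever its set excludes the origin (otherwise $K_k=1$). The new bound is optimal
as a function of $\gamma$ and $k$, and on rectangles the best possible bound is
characterized.

\section{A Chebyshev-type bound for GMRES}\label{sec:gmres}

\subsection{The general case}

Throughout, $k\ge1$, inner products are linear in the first argument, and
$\Omega\subset\mathbb C\setminus\{0\}$ is compact and convex. We assume that
$\Omega$ is not a single point, since in that case GMRES converges in one step.
After a rotation of $\phi$ we may write
\[
\phi(0)=R>1,\qquad\psi:=\phi^{-1},\qquad\gamma=1/R,\qquad g:=\log R .
\]
Let $\mathcal M(\Omega)$ be the set of complex square matrices $\bB$, of any
order, for which $FOV(\bB):=\{\langle\bB\by,\by\rangle;\ \|\by\|=1\}$ is contained
in $\Omega$. The best GMRES bound that depends only on $\Omega$ and $k$ is
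\begin{equation}\label{eq:Ek}
E_k(\Omega):=\sup_{\bB\in\mathcal M(\Omega)}\ \sup_{\br_0\ne0}\ \min_{q\in\Pk}
\frac{\|q(\bB)\br_0\|}{\|\br_0\|}\le1 .
\end{equation}
By choosing an orthonormal basis, it applies to operators on any
finite-dimensional inner product space. A standard duality argument shows that it
also bounds ideal GMRES, with one polynomial for the whole class.

\begin{lemma}\label{lem:ideal}
There is a polynomial $q\in\Pk$ such that $\|q(\bB)\|\le E_k(\Omega)$ for all
$\bB\in\mathcal M(\Omega)$. Moreover, $\gamma^k\le K_k(\Omega)\le E_k(\Omega)$.
\end{lemma}

\begin{proof}
Fix $\bB\in\mathcal M(\Omega)$ and let $\delta:=\min_{q\in\Pk}\|q(\bB)\|$. If
$\delta>0$, the Hahn--Banach theorem gives a matrix $\bX$ of trace norm $1$ with
$\operatorname{tr}(q(\bB)\bX)=\delta$ for all $q\in\Pk$. By the singular value
decomposition, $\bX=\bU\bV^*$ with $\|\bU\|_F=\|\bV\|_F=1$. Hence
$\delta\le\|q(\bB)\bU\|_F$ for all $q\in\Pk$. The stacked columns of $\bU$ form a
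unit initial residual for $\bB\oplus\dots\oplus\bB$. Since $\Omega$ is convex,
$\mathcal M(\Omega)$ is closed under direct sums, and so $\delta\le E_k(\Omega)$.

The closed sets $\mathcal Q_\bB:=\{q\in\Pk;\ \|q(\bB)\|\le E_k(\Omega)\}$ are
therefore non-empty. They satisfy
$\mathcal Q_\bB\cap\mathcal Q_{\bB'}=\mathcal Q_{\bB\oplus\bB'}$, and
$\mathcal Q_\bB$ is compact if $\bB$ is diagonal with $k+1$ distinct entries. So
they have a common element. Evaluating it at $1\times1$ matrices gives
$K_k(\Omega)\le E_k(\Omega)$. The inequality $\gamma^k\le K_k(\Omega)$ is the
maximum principle for $q/\phi^k$ outside $\Omega$.
\end{proof}

\begin{theorem}[Chebyshev-type bound]\label{th:main}
For every such set $\Omega$ and every $k\ge1$,
\begin{equation}\label{eq:main}
E_k(\Omega)\le\frac1{\cosh(kg)}=\frac{2\gamma^k}{1+\gamma^{2k}}
\le\frac{2K_k(\Omega)}{1+K_k(\Omega)^2}\,.
\end{equation}
The first inequality is an equality if $\Omega=[a,b]$ with $0<a<b$.
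\end{theorem}

\begin{proof}
Let $\bB\in\mathcal M(\Omega)$ and $\br_0\neq0$, and let $\br$ be the $k$-th GMRES
residual. We may assume $\br\ne0$.

\medskip\noindent\emph{Step 1: a positive matrix function.}
Fix $z\in\Omega$ and $t\ge1$. By convexity, $\zeta\notin\Omega$ implies
$z+t(\zeta-z)\notin\Omega$. Hence $\chi_t(w):=\phi\big(z+t(\psi(w)-z)\big)$ maps
$\{|w|>1\}$ into itself and fixes $\infty$. The Schwarz lemma gives
$|\chi_t(w)|\ge|w|=|\chi_1(w)|$. Differentiating $\log|\chi_t(w)|$ at $t=1$ yields
the classical inequality
\[
\re\frac{\psi(w)-z}{w\psi'(w)}\ge0,\qquad|w|>1,\ z\in\Omega .
\]
Fix $s\in(1,R)$ and define
\[
\bS(w):=\frac{\psi(sw)\bI-\bB}{sw\,\psi'(sw)}\,.
\]
This function is analytic on $|w|\ge1$, including at $\infty$, where it equals
$\bI$. Its values are linear combinations of $\bI$ and $\bB$, and $\bS(R/s)$ is a
multiple of $\bB$. Since $FOV(\bB)\subset\Omega$,
\begin{equation}\label{eq:pos}
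\re\langle\bS(w)\by,\by\rangle\ge0\qquad\text{for $|w|=1$ and all }\by .
\end{equation}
Only these properties are used below. We prove the bound with $R/s$ in place of
$R$, which suffices because $s$ can be taken arbitrarily close to $1$. To lighten
the notation, in Steps 2--4 we write $R$ for $R/s$, and again $\gamma=1/R$ and
$g=\log R$.

\medskip\noindent\emph{Step 2: splitting the residual.}
Let $\mathcal K_j:=\operatorname{span}\{\br_0,\dots,\bB^{j-1}\br_0\}$ and
$\mathcal K_0:=\{0\}$. Since $\br\in\mathcal K_{k+1}$, there is an orthogonal
decomposition
\[
\br=\by_0+\dots+\by_k,\qquad\by_j\in\mathcal K_{j+1}\cap\mathcal K_j^\perp .
\]
We have $\bB\by_j\in\mathcal K_{j+2}$. Minimality gives
$\br\perp\bB\mathcal K_k$, and then $\langle\br_0,\br\rangle=\|\br\|^2$ because
$\br_0-\br\in\bB\mathcal K_k$. Therefore
\begin{equation}\label{eq:split}
\langle\bB\by_j,\by_i\rangle=0\ \ (i\ge j+2),\qquad
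\sum_{i=0}^k\langle\bB\by_j,\by_i\rangle=0\ \ (j<k),\qquad
\|\by_0\|=\frac{\|\br\|^2}{\|\br_0\|}\,.
\end{equation}
For the scalar functions $S_{ij}(w):=\langle\bS(w)\by_j,\by_i\rangle$,
$0\le i,j\le k$, this gives
\begin{equation}\label{eq:Sij}
S_{ij}\equiv0\ \ (i\ge j+2),\qquad\sum_{i=0}^kS_{ij}(R)=0\ \ (j<k),\qquad
S_{ij}(\infty)=\delta_{ij}\|\by_j\|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: scalar weights.}
Define real linear polynomials $\ell_j(w)=a_j+b_jw$ by
\[
\ell_0(w):=\sinh(kg)\,(1+\gamma w),\qquad
\ell_j(w):=R^{k-j}-\gamma^{k-j+1}w\quad(1\le j\le k),
\]
and let $\tilde\ell_j(w):=b_j+a_jw$. On $|w|=1$ we have
$\tilde\ell_j=w\overline{\ell_j}$. Since $|b_j|<a_j$, the zero of $\ell_j$ lies
in $|w|>1$ and the zero of $\tilde\ell_j$ lies in $|w|<1$. Direct substitution
shows that
\begin{gather}
\tilde\ell_j(R)=\ell_{j-1}(R)=2\sinh\big((k-j+1)g\big)\quad(1\le j\le k),\qquad
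\ell_k(R)=0,\label{eq:match}\\
a_0b_0=\gamma\sinh^2(kg),\qquad a_jb_j=-\gamma\quad(1\le j\le k).\label{eq:lead}
\end{gather}
On the unit circle, set
\[
\eta_0:=\frac{\ell_0}{1-\gamma w},\qquad
\eta_j:=\eta_{j-1}\frac{\tilde\ell_j}{\ell_{j-1}}\quad(1\le j\le k).
\]
By induction, $|\eta_j|=|\ell_j|/|1-\gamma w|$. Equivalently,
$|\eta_j|^2=\ell_j\tilde\ell_j/\Delta$, where $\Delta(w):=(1-\gamma w)(w-\gamma)$.
Writing $\eta_i\overline{\eta_j}=(\eta_i/\eta_j)|\eta_j|^2$, we obtain, for
$i\le j+1$ and $|w|=1$,
\[
\eta_i\overline{\eta_j}=\frac{u_{ij}}{\Delta},\qquad
u_{ij}:=\ell_j\tilde\ell_j\prod_{l=i+1}^{j}\frac{\ell_{l-1}}{\tilde\ell_l}\quad
(i\le j),\qquad u_{j+1,j}:=\tilde\ell_j\tilde\ell_{j+1}.
\]
Each $u_{ij}$ is analytic on $1\le|w|<\infty$ and is $O(w^2)$ at infinity. By
\eqref{eq:match}, its value at $R$ does not depend on $i$:
\begin{equation}\label{eq:cj}
u_{ij}(R)=c_j:=\ell_j(R)\tilde\ell_j(R)\quad(i\le j+1),\qquad\text{and}\quad c_k=0 .
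\end{equation}

\medskip\noindent\emph{Step 4: the identity.}
For $i\le j+1$, the function $u_{ij}S_{ij}/\Delta$ is analytic on $|w|\ge1$,
including at $\infty$, except for at most a simple pole at $R$. As
$R\Delta'(R)=-(R-\gamma)$, the residue theorem in the exterior of the unit circle
gives, with $w=e^{\mathrm i\theta}$,
\begin{equation}\label{eq:res}
\frac1{2\pi}\int_0^{2\pi}\eta_i\overline{\eta_j}\,S_{ij}\,d\theta
=\Big(\frac{u_{ij}S_{ij}}{\Delta}\Big)(\infty)+\frac{c_jS_{ij}(R)}{R-\gamma}
=-\delta_{ij}\frac{a_jb_j}{\gamma}\|\by_j\|^2+\frac{c_jS_{ij}(R)}{R-\gamma}\,.
\end{equation}
For $i\ge j+2$, the first and last expressions in \eqref{eq:res} are both zero. We
sum over all $i$ and $j$. The terms containing $c_j$ add up to zero, by
\eqref{eq:Sij} for $j<k$ and by \eqref{eq:cj} for $j=k$. With
$\by(w):=\sum_j\overline{\eta_j(w)}\,\by_j$ and \eqref{eq:lead}, what remains is
\[
\frac1{2\pi}\int_0^{2\pi}\langle\bS(w)\by(w),\by(w)\rangle\,d\theta
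=\sum_{j=1}^k\|\by_j\|^2-\sinh^2(kg)\|\by_0\|^2
=\|\br\|^2-\cosh^2(kg)\frac{\|\br\|^4}{\|\br_0\|^2}\,.
\]
The left-hand side has non-negative real part by \eqref{eq:pos}. Hence
$\|\br\|\le\|\br_0\|/\cosh(kg)$, which is the first inequality in \eqref{eq:main}.

\medskip\noindent\emph{Step 5: the other claims.}
The second inequality follows from $\gamma^k\le K_k(\Omega)\le1$, since
$x\mapsto2x/(1+x^2)$ increases on $[0,1]$. For $\Omega=[a,b]$ we have
$\cosh g=(b+a)/(b-a)$, and the extremal property of Chebyshev polynomials gives
$K_k(\Omega)=1/\cosh(kg)$. Equality then follows from Lemma~\ref{lem:ideal}.
\end{proof}

Together with \eqref{eq:min}, the theorem proves \eqref{eq:intro}.

\begin{remark}
Every $\gamma\in(0,1)$ is the convergence factor of some interval $[a,b]$. Hence
no smaller function of $\gamma$ and $k$ can replace $2\gamma^k/(1+\gamma^{2k})$.
\end{remark}

\begin{remark}
The positivity in Step~1 is equivalent to that of the double-layer potential used
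in \cite{B,CP,DD}, and the relations \eqref{eq:split} are standard properties of
GMRES. The new ingredient is the choice of weights in Step~3. For compact subsets
of the real line, Schiefermayr \cite{Sch} obtained $1/\cosh(kg)$ as a \emph{lower}
bound for the scalar quantity $K_k$.
\end{remark}

\subsection{The case of a positive definite matrix and $\bG=\bH$}

Write $\bA=\bM+\bN$ with $\bM$ Hermitian and $\bN$ skew-Hermitian, and call $\bA$
positive definite (pd) if $\bM$ is hpd. If $\bH$ is also hpd, let
$\lambda_{\min}>0$ and $\lambda_{\max}$ be the extreme eigenvalues of $\bH\bM$, and
set
\[
\Omega(h):=[\lambda_{\min},\lambda_{\max}]+i[-h,h].
\]
Let $\gamma_h$ be the convergence factor of $\Omega(h)$.

\begin{theorem}\label{th:pd}
Assume that $\bA$ is pd and $\bH=\bH_L^*\bW\bH_L$. Let $h$ be the spectral radius
of $\bH\bN$. Then
\begin{equation}\label{eq:pd}
\frac{\|\br_k\|_\bH}{\|\br_0\|_\bH}\le E_k(\Omega(h))\le
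\frac{2\gamma_h^k}{1+\gamma_h^{2k}}\,.
\end{equation}
\end{theorem}

\begin{proof}
We use the inclusion from \cite[Theorem 2.3]{SS}. For $\bx\neq0$ and $\bz=\bH\bx$,
\begin{equation}\label{eq:quot}
\frac{\langle\bA\bH\bx,\bx\rangle_\bH}{\langle\bx,\bx\rangle_\bH}
=\frac{\langle\bM\bz,\bz\rangle}{\langle\bH^{-1}\bz,\bz\rangle}
+\frac{\langle\bN\bz,\bz\rangle}{\langle\bH^{-1}\bz,\bz\rangle}\,.
\end{equation}
These two Rayleigh quotients lie in $[\lambda_{\min},\lambda_{\max}]$ and
$i[-h,h]$, respectively. Now apply \eqref{eq:min} and Theorem~\ref{th:main}.
\end{proof}

\section{Extension to deflated GMRES}\label{sec:defl}

\subsection{The general case}

Let $\bY,\bZ\in\mathbb C^{n\times m}$ be such that $\bY^*\bA\bZ$ and
$\bY^*\bH^{-1}\bZ$ are invertible, and let
$\bP_D:=\bI-\bA\bZ(\bY^*\bA\bZ)^{-1}\bY^*$. The deflated method is weighted and
preconditioned GMRES for $\bP_D\bA\bx=\bP_D\bb$. Its residuals are
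$\br_k=\bP_D(\bb-\bA\bx_k)$.

\begin{theorem}\label{th:defl}
Suppose that $\langle\bP_D\bA\bH\bx,\bx\rangle_\bG\in\Omega$ for all
$\bx\in\range(\bP_D)$ with $\|\bx\|_\bG=1$, where $\Omega$ is compact and convex
and $0\notin\Omega$. Then
\[
\frac{\|\br_k\|_\bG}{\|\br_0\|_\bG}\le E_k(\Omega)\le\frac{2\gamma^k}{1+\gamma^{2k}}\,.
\]
\end{theorem}

\begin{proof}
The residuals satisfy \eqref{eq:min} with $\bP_D\bA\bH$ in place of $\bA\bH$; see
\cite[Section 3.1]{SS}. The space $\range(\bP_D)$ contains $\br_0$ and is invariant
under $\bP_D\bA\bH$. Apply \eqref{eq:Ek} and Theorem~\ref{th:main} to the
restriction of $\bP_D\bA\bH$ to this space, with the $\bG$-inner product.
\end{proof}

\subsection{The case of spectral deflation spaces}

The first space below is from \cite{SS} and the second is from \cite{SS0}. The
rectangles are those of \cite[Theorems 3.2 and 3.3]{SS}.

\begin{theorem}\label{th:spec}
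Assume that $\bA$ is pd, $\bH=\bH_L^*\bW\bH_L$ and $\bY=\bH\bA\bZ$, and let
$\tau>0$. The deflated residuals satisfy \eqref{eq:pd} in each of the following
cases.
\begin{enumerate}
\item[(a)] The columns of $\bY$ are a basis of the span of the eigenvectors of
$\bN\bx=\lambda\bH^{-1}\bx$ with $|\lambda|>\tau$, and $h=\tau$.
\item[(b)] The columns of $\bZ$ are a basis of the span of the eigenvectors of
$\bN\bx=\lambda\bM\bx$ with $|\lambda|>\tau$, and $h=\tau\lambda_{\max}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrices $\bY^*\bA\bZ=(\bA\bZ)^*\bH\bA\bZ$ and
$\bY^*\bH^{-1}\bZ=\bZ^*\bA^*\bZ$ are pd, hence invertible, and $\bP_D$ is the
$\bH$-orthogonal projector onto $\ker(\bY^*)$. The numbers to be enclosed in
Theorem~\ref{th:defl} are thus the quotients \eqref{eq:quot} with
$\bY^*\bH^{-1}\bz=0$.

In case (a), $\bz$ is $\bH^{-1}$-orthogonal to the selected eigenvectors, so
$|\langle\bN\bz,\bz\rangle|\le\tau\langle\bH^{-1}\bz,\bz\rangle$. In case (b), each
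eigenvector satisfies $\bA\bx=(1+\lambda)\bM\bx$ with $\lambda$ purely imaginary.
The constraint $(\bA\bZ)^*\bz=0$ then makes $\bz$ $\bM$-orthogonal to the selected
eigenvectors, so
$|\langle\bN\bz,\bz\rangle|\le\tau\langle\bM\bz,\bz\rangle
\le\tau\lambda_{\max}\langle\bH^{-1}\bz,\bz\rangle$. In both cases
\eqref{eq:quot} lies in $\Omega(h)$.
\end{proof}

\section{The matrix min-max problem on a rectangle}\label{sec:rect}

Theorems~\ref{th:pd} and~\ref{th:spec} lead to $E_k$ on a rectangle. Neither $E_k$
nor $\gamma$ changes under scaling. After division by $\lambda_{\min}$, a
non-degenerate rectangle $\Omega(h)$ becomes
\[
\Omega=[1,\mu]+i[-\rho,\rho],\qquad\mu>1,\ \rho>0,
\]
and this is the set considered in the present section.

\paragraph{Exact value.}
For a square matrix, write $\re\bT:=(\bT+\bT^*)/2$ and
$\im\bT:=(\bT-\bT^*)/(2i)$, and let $\preceq$ denote the semidefinite order. The
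splitting \eqref{eq:split} turns \eqref{eq:Ek} into a convex problem whose size
depends only on $k$.

\begin{theorem}[Semidefinite program]\label{th:sdp}
Consider the pairs of matrices $(\bD,\bT)$, with rows and columns indexed by
$0,\dots,k$, such that $\bD$ is real diagonal with trace $1$, $\bT$ is upper
Hessenberg, each of the first $k$ columns of $\bT$ sums to zero, and
\begin{equation}\label{eq:lmi}
\bD\preceq\re\bT\preceq\mu\bD,\qquad-\rho\bD\preceq\im\bT\preceq\rho\bD .
\end{equation}
Then $E_k(\Omega)^2$ is the maximum of $D_{00}$ over these pairs. The supremum in
\eqref{eq:Ek} is attained by a matrix of order $k+1$.
\end{theorem}

\begin{proof}
Observe that $\bB\in\mathcal M(\Omega)$ exactly when $(\bI,\bB)$ satisfies
\eqref{eq:lmi}. Given such a $\bB$ and a non-zero $k$-th residual $\br$, let
$\bV:=[\by_0,\dots,\by_k]/\|\br\|$. By \eqref{eq:split}, the pair
$(\bV^*\bV,\bV^*\bB\bV)$ is feasible and has $D_{00}=\|\br\|^2/\|\br_0\|^2$. The
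feasible set is compact, so the maximum exists and is at least $E_k(\Omega)^2>0$.

Conversely, let $(\bD,\bT)$ be feasible with $D_{00}>0$. By \eqref{eq:lmi},
$\bD\succeq0$. Suppose that $D_{ll}=0$ for some $l\ge1$. Then the positive
semidefinite matrices $\re\bT$ and $\rho\bD-\im\bT$ have a zero in position
$(l,l)$, so row $l$ of $\bT$ vanishes. Because $\bT$ is Hessenberg, the entries of
its leading $l\times l$ block then sum to zero. But $\re\bT\succeq\bD$ forces the
real part of this sum to be at least $D_{00}$, a contradiction.

Thus $\bD$ is hpd, and $\bB:=\bD^{-1/2}\bT\bD^{-1/2}$ is an upper Hessenberg
matrix in $\mathcal M(\Omega)$. Let $\be_j$ be the coordinate vectors. The unit
vector $\bu:=\bD^{1/2}(1,\dots,1)^T$ is orthogonal to $\bB\be_j$ for $j<k$, and
hence to $\bB^j\be_0$ for $1\le j\le k$. Therefore
$\|q(\bB)\be_0\|\ge|\langle q(\bB)\be_0,\bu\rangle|=\sqrt{D_{00}}$ for all
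$q\in\Pk$.
\end{proof}

\paragraph{Tall rectangle bound.}
When $\rho$ is large, the constant $2$ nearly disappears. To show this we use a
Faber polynomial with a weight that is small away from the left side of $\Omega$.
The integral representation in the proof is that of \cite{B,BR}, and the estimate
at the origin adapts an argument of K\H{o}v\'ari and Pommerenke \cite{KP}; see
\cite[Section 2]{BC} for both. Weighted Faber polynomials are an established tool
for scalar Chebyshev problems; see, e.g., \cite{MRW}.

\begin{theorem}[Tall rectangles]\label{th:tall}
If $\rho\ge16$, then for all $\mu>1$ and all $k\ge1$,
\begin{equation}\label{eq:tall}
\gamma^k\le K_k(\Omega)\le E_k(\Omega)\le(2\rho)^{2.3/\rho}\,\gamma^k .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ideal}, only the last inequality needs a proof.

\medskip\noindent\emph{Step 1: geometry.}
The map $\psi$ extends to a homeomorphism of the unit circle onto
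$\partial\Omega$. By symmetry, $\psi(\bar w)=\overline{\psi(w)}$ and
$\psi(-w)=1+\mu-\psi(w)$. Hence the left side $\Gamma:=1+i[-\rho,\rho]$ is the
image of an arc $\{e^{i\theta};\ |\theta|\le\theta_0\}$ with $0<\theta_0<\pi/2$.
Put $t:=\tan(\theta_0/2)\in(0,1)$.

Let $\omega$ be the harmonic measure of $\Gamma$ at $0$ in the exterior of
$\Omega$. We compute it from the Poisson kernel in the variable $w$. We also bound
it below by the harmonic measure of $\Gamma$ in the smaller domain $\re z<1$. This
gives
\[
\omega=\frac2\pi\arctan\big(t\coth(g/2)\big)\ge\frac2\pi\arctan\rho .
\]
Consequently, $1-\omega\le2/(\pi\rho)$ and $\tanh(g/2)\le t/\rho\le1/16$. Since
$\operatorname{artanh}x\le x/(1-x^2)$, we get $g\le2.01\,t/\rho$. Let
$\kappa:=\operatorname{arsinh}t$. By concavity $\kappa\ge0.88\,t$, and so
$g/\kappa\le2.3/\rho$. Define
\[
d:=\Big\lceil\frac{\log(2\rho)}{\kappa}\Big\rceil,\qquad
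\varepsilon:=\frac1{\cosh(d\kappa)},\qquad\Lambda:=\frac{2.3\log(2\rho)}\rho\,.
\]
Then $\varepsilon\le1/\rho$ and $(d-1)g\le\Lambda$. We must show that
$E_k(\Omega)\le e^\Lambda\gamma^k$. For $k<d$ this follows from
$E_k(\Omega)\le1$, so let $k\ge d$.

\medskip\noindent\emph{Step 2: the polynomial.}
With $C_d$ the Chebyshev polynomial of the first kind, set
\[
f(w):=\varepsilon\,w^{k-d/2}\,C_d\Big(\frac{w^{1/2}+w^{-1/2}}2\cosh\kappa\Big).
\]
Since $C_d$ has the parity of $d$, this is a polynomial in $w$ of degree $k$.
Because $\cosh\kappa=1/\cos(\theta_0/2)$ and $C_d$ increases on $[1,\infty)$,
\[
|f\circ\phi|\le1\ \text{on }\Gamma,\qquad
|f\circ\phi|\le\varepsilon\ \text{on }\partial\Omega\setminus\Gamma,\qquad
f(R)\ge R^{k-d/2}\ge1 .
\]
Let $p$ be $f(0)$ plus the polynomial part of $f\circ\phi$ at infinity. It has
degree $k$.

Suppose that $FOV(\bB)$ lies in the interior of $\Omega$. Let $\nu$ be the outer
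unit normal at $\sigma\in\partial\Omega$, and put
$\bL(\sigma):=\frac1\pi\re\big(\nu(\sigma\bI-\bB)^{-1}\big)$. This matrix is
positive semidefinite, because $\bx=(\sigma\bI-\bB)\bv$ gives
$\pi\langle\bL\bx,\bx\rangle
=\re\big(\bar\nu\langle(\sigma\bI-\bB)\bv,\bv\rangle\big)\ge0$. Moreover,
\begin{equation}\label{eq:dl}
p(\bB)=\int_{\partial\Omega}f(\phi(\sigma))\,\bL(\sigma)\,|d\sigma|,\qquad
\int_{\partial\Omega}\bL(\sigma)\,|d\sigma|=2\bI .
\end{equation}
Indeed, $d\sigma=i\nu|d\sigma|$, so the first integral is the Cauchy integral of
$f\circ\phi$ at $\bB$ plus the adjoint of the Cauchy integral of
$\overline{f\circ\phi}$. The former is the polynomial part of $f\circ\phi$,
evaluated at $\bB$. On $\partial\Omega$, $\overline{f\circ\phi}$ is a polynomial in
$1/\phi$ with constant term $\overline{f(0)}$, so its Cauchy integral is
$\overline{f(0)}\,\bI$. The same computation with $1$ in place of $f$ gives the
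second formula.

\medskip\noindent\emph{Step 3: the norm of $p(\bB)$.}
With $\nu=-1$, the matrix $\bL(\sigma)$ is positive semidefinite on the whole line
$\re\sigma=1$. Its integral over this line is $\bI$, because the spectrum of
$\bB-\bI$ lies in the open right half-plane and therefore
$\int_{-a}^a(\bB-\bI-is\bI)^{-1}ds\to\pi\bI$ as $a\to\infty$. It follows that
$\int_\Gamma\bL\,|d\sigma|\preceq\bI$, and
\[
\int_{\partial\Omega}|f\circ\phi|\,\bL\,|d\sigma|\preceq
2\varepsilon\bI+(1-\varepsilon)\int_\Gamma\bL\,|d\sigma|\preceq(1+\varepsilon)\bI .
\]
We insert
$|\langle\bL\bx,\by\rangle|\le
\langle\bL\bx,\bx\rangle^{1/2}\langle\bL\by,\by\rangle^{1/2}$
in \eqref{eq:dl} and apply the Cauchy--Schwarz inequality to the integral. This
gives $\|p(\bB)\|\le1+\varepsilon$. The bound extends to all
$\bB\in\mathcal M(\Omega)$ by shrinking $\bB$ towards the center of $\Omega$ and
passing to the limit.

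\medskip\noindent\emph{Step 4: the value $p(0)$.}
The function $v:=p-f\circ\phi$ is analytic outside $\Omega$, including at
$\infty$, and continuous up to $\partial\Omega$. Let $z_0$ be a point of a side
$\Gamma'$ that is not a corner. Apply \eqref{eq:dl} to a scalar $\bB=z$ that tends
to $z_0$ from inside $\Omega$.

On $\Gamma'$, the kernel is the Poisson kernel of a half-plane. Its mass there
tends to $1$, and the integral over $\Gamma'$ tends to $f(\phi(z_0))$. On the
other three sides, the kernel is non-negative and its mass tends to $2-1=1$. Hence
$|v(z_0)|\le\sup_{\partial\Omega\setminus\Gamma'}|f\circ\phi|$. So
$|v|\le\varepsilon$ on $\Gamma$ and $|v|\le1$ on $\partial\Omega$. Since $|v|$ is
subharmonic,
\[
|v(0)|\le\omega\varepsilon+1-\omega\le\frac{1.64}\rho,\qquad\text{and thus}\qquad
|p(0)|\ge R^{k-d/2}\Big(1-\frac{1.64}\rho\Big).
\]

\medskip\noindent\emph{Step 5: conclusion.}
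Take $q=p/p(0)$ in \eqref{eq:Ek}. Using $dg\le\Lambda+g$ and $\rho\ge16$, we find
\[
\log\frac{E_k(\Omega)}{\gamma^k}\le\frac{dg}2+\log\frac{1+1/\rho}{1-1.64/\rho}
\le\frac\Lambda2+\frac{1.01}\rho+\frac1\rho+\frac{1.64}{\rho-1.64}
\le\frac\Lambda2+\frac{3.84}\rho\,.
\]
This is at most $\Lambda$, because $\rho\Lambda/2\ge1.15\log32>3.98$.
\end{proof}

\paragraph{Comparison with earlier bounds.}
For every $\Omega$ and $k$, the bound $2\gamma^k/(1+\gamma^{2k})$ is strictly below
$1$ and strictly below $2\gamma^k$. It therefore improves on \eqref{eq:SS}, on
$2K_k(\Omega)$, and on the right-hand side of \eqref{eq:Beck}.

The Faber bound $2/|F_k(0)|$ uses more information about $\Omega$ than $\gamma$,
and we do not claim that \eqref{eq:intro} is always smaller. It is known that
$|F_k(0)|\le\gamma^{-k}+\gamma$ \cite[proof of Lemma 1]{BC}, so \eqref{eq:intro}
can exceed the Faber bound by at most a factor $1+\gamma^{k+1}$. On rectangles,
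the value in Theorem~\ref{th:sdp} is never larger than the Faber bound, since it is
attained. For $\rho\ge16$, the constant in \eqref{eq:tall} is less than $1.65$.
Hence \eqref{eq:tall} is smaller than the Faber bound whenever
$\gamma^{k+1}\le1/5$, by a factor that tends to $2$ as $\rho\to\infty$ and
$\gamma^k\to0$.

\section{Numerical illustration}\label{sec:num}

We evaluate the closed-form bounds for the convection-diffusion-reaction problem of
\cite[Section 5]{SS}, using the data reported there. No new GMRES runs are
involved. The data are $\lambda_{\min}=0.21$, $\lambda_{\max}=3.00$, and $h=48.9$,
$11.7$ and $7.1$ when $m=0$, $100$ and $300$ eigenvectors of $\bH\bN$ are deflated.

The Schwarz--Christoffel formula gives
$|w\psi'(w)|=c\,|w^2+w^{-2}-2\cos2\theta_0|^{1/2}$. The numbers $c$, $\theta_0$ and
$g$ are then determined by
\begin{gather*}
\rho=2c\int_0^{\theta_0}\sqrt{\sin^2\theta_0-\sin^2\theta}\,d\theta,\qquad
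\frac{\mu-1}2=2c\int_{\theta_0}^{\pi/2}\sqrt{\sin^2\theta-\sin^2\theta_0}\,d\theta,\\
1=2c\int_0^g\sqrt{\sinh^2s+\sin^2\theta_0}\,ds .
\end{gather*}

\begin{table}[htb]
\centering
\begin{tabular}{cccc|cc|cc|c}
$m$&$\rho$&$g$&$k$&Bound in \cite{SS}&$2\gamma^k$&Bound \eqref{eq:intro}&
Bound \eqref{eq:tall}&$\gamma^k$\\\hline
0&233&0.00410&100&2.29&1.33&0.92&0.70&0.66\\
&&&180&2.08&0.96&0.78&0.51&0.48\\\hline
100&55.7&0.0157&100&1.02&0.42&0.40&0.25&0.21\\
&&&180&0.29&0.12&0.12&0.072&0.059\\\hline
300&33.8&0.0244&100&0.43&0.17&0.17&0.12&0.087\\
&&&180&0.061&0.025&0.025&0.016&0.012
\end{tabular}
\caption{Approximate values of the bounds for the relative residual. The column
$2\gamma^k$ is a lower limit for $2K_k(\Omega)$ and for the right-hand side of
\eqref{eq:Beck}. The column $\gamma^k$ is a lower limit for any bound that depends
only on the rectangle and on $k$.}
\label{tab:bounds}
\end{table}

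Table~\ref{tab:bounds} shows that both new bounds are informative in all six cases,
including the three in which the bound of \cite{SS} exceeds $1$. The bound
\eqref{eq:tall} is within factors of about $1.06$, $1.21$ and $1.33$ of the lower
limit. The residuals measured in \cite{SS} are much smaller still, for instance
$0.013$ for $m=0$ and $k=100$. The last column shows that this remaining gap cannot
be closed with knowledge of the rectangle alone.

\section{Conclusion}

The Chebyshev bound $2\gamma^k/(1+\gamma^{2k})$ holds for GMRES whenever the field
of values lies in a compact convex set that excludes the origin and has convergence
factor $\gamma$. It is optimal in terms of $\gamma$ and $k$, and it covers
weighting, preconditioning and deflation. On rectangles, the exact worst case is
given by a semidefinite program with matrices of order $k+1$. On tall rectangles,
non-normality raises the worst case by at most a factor $1+O(\log\rho/\rho)$.
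Substantially better estimates for such problems will need more information about
the operator or the initial residual than an enclosing rectangle provides.

\begin{thebibliography}{99}

\bibitem{B} B.~Beckermann. Image num\'erique, GMRES et polyn\^omes de Faber.
\emph{C. R. Acad. Sci. Paris, Ser. I}, 340:855--860, 2005.

\bibitem{BC} B.~Beckermann and M.~Crouzeix. Faber polynomials of matrices for
non-convex sets. arXiv:1310.1356, 2013.

\bibitem{BGT} B.~Beckermann, S.~A. Goreinov, and E.~E. Tyrtyshnikov. Some remarks
on the Elman estimate for GMRES. \emph{SIAM J. Matrix Anal. Appl.}, 27:772--778,
2006.

\bibitem{BR} B.~Beckermann and L.~Reichel. Error estimates and evaluation of
matrix functions via the Faber transform. \emph{SIAM J. Numer. Anal.},
47:3849--3883, 2009.

\bibitem{CP} M.~Crouzeix and C.~Palencia. The numerical range is a
$(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.}, 38:649--655, 2017.

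\bibitem{DD} B.~Delyon and F.~Delyon. Generalization of von Neumann's spectral sets
and integral representation of operators. \emph{Bull. Soc. Math. France},
127:25--41, 1999.

\bibitem{Jin} S.~Jin. The numerical range is a 2-spectral set. Preprints.org, 2026.
doi:10.20944/preprints202607.1919.v4.

\bibitem{KP} T.~K\H{o}v\'ari and Ch.~Pommerenke. On Faber polynomials and Faber
expansions. \emph{Math. Z.}, 99:193--206, 1967.

\bibitem{LS} E.~Lorist and F.~L. Schwenninger. A solution to Crouzeix's conjecture.
arXiv:2608.03841, 2026.

\bibitem{MRW} E.~Mi\~na-D\'iaz, O.~Rubin, and A.~Wennman. Norms of Chebyshev and
Faber polynomials on curves with corners and cusps. arXiv:2509.22588, 2025.

\bibitem{Sch} K.~Schiefermayr. A lower bound for the norm of the minimal residual
polynomial. arXiv:1306.5868.

\bibitem{SS0} N.~Spillane and D.~B. Szyld. New convergence analysis of GMRES with
weighted norms, preconditioning and deflation, leading to a new deflation space.
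arXiv:2312.13625, 2023.

\bibitem{SS} N.~Spillane and D.~B. Szyld. Improved polynomial bounds and
acceleration of GMRES by solving a min-max problem on rectangles, and by deflating.
arXiv:2504.05723, 2025.

\end{thebibliography}
\end{document}
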